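\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\CSP{{\rm CSP}}
\def\Aut{\mathsf{Aut}}
\def\Fix{\mathsf{Fix}}
\def\ba{{\bf a}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\bd{{\bf d}}
\def\bq{{\bf q}}
\def\br{{\bf r}}
\def\bs{{\bf s}}
\def\bw{{\bf w}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\let\tm=\times
\let\sse=\subseteq
\let\vf=\varphi
\def\tms{\tm\dots\tm}

\title{Unique Factorization and Modular Counting\\ over Finite Wide Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a finite structure with operations and nonempty relations \emph{wide} if any two of its elements can be told apart at arbitrarily many variables of a single term. Monoids are wide. So are algebras without a nontrivial strongly abelian congruence, in particular algebras with a Taylor term, and so are all expansions of these.

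We prove a Krull--Schmidt theorem for finite wide structures: every isomorphism between products of directly indecomposable ones is a composition of permutations of the factors and of isomorphisms that change a single coordinate. Consequently, such structures factor uniquely up to isotopy, and uniquely up to isomorphism when they have a loop (for algebras, a one-element subalgebra). The one-coordinate maps generalize the automorphic polynomials of Bulatov and Kazeminia. As an application, for every prime $p$ we classify the complexity of counting homomorphisms modulo $p$ to wide structures that have all constants and no $p$-automorphic polynomial of any arity. The problem is solvable in polynomial time if the structure has a Mal'tsev polymorphism, and is $\#_pP$-complete otherwise.
\end{abstract}

\section{Introduction}

\subparagraph*{Modular counting.}
Fix a finite structure $H$ and a prime $p$. In the problem $\#_p\CSP(H)$ one is given a conjunction of atomic formulas and asked for the number of its solutions in $H$ modulo $p$. An automorphism of order $p$ allows one to replace $H$ by the substructure of its fixed points. Faben and Jerrum \cite{FJ} conjectured that for graphs this is the only way in which modular counting can be easier than exact counting. Bulatov and Kazeminia \cite{BK22} proved this for all primes.

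Their proof rests on the description of automorphisms of direct products of graphs, from which it derives that primitive positive (pp-) definitions give reductions between modular counting problems. Both statements fail for general structures \cite{KB25}, and \cite{BK25} singles them out as the two properties of graphs that are missing in the general case. The same paper introduces a further source of cancellation, \emph{automorphic polynomials}. These are binary polymorphisms that become permutations whenever a designated argument is fixed. An automorphic polynomial $g$ gives the automorphism $(x,z)\mapsto(g(x,z),z)$ of $H^2$. This suggests a question: are maps of this kind all that has to be added to the description known for graphs?

\subparagraph*{Direct products.}
A positive answer for products of different structures bears on a much older question, namely whether a finite structure factors into directly indecomposable ones in only one way. In general it does not, and there are two standard kinds of counterexample.

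\begin{example}\label{exa:failure}
(a) Let $Z$ be a 2-element set with a constant unary operation, let $1$ be the one-element algebra, and write $+$ for disjoint union. Following Nakayama and Hashimoto \cite{NH}, we have
\[
(1+Z+Z^2)\tm(1+Z^3)\cong(1+Z)\tm(1+Z^2+Z^4).
\]
The factors have $7,9,3,21$ elements. Unique factorization would force $1+Z^3\cong(1+Z)\tm W\cong W+Z\tm W$ with $|W|=3$. This is impossible, as the components of $1+Z^3$ have sizes 1 and 8.

(b) Let $A=(\mathbb Z_2;\,x+y+z,\,x+1)$ and $B=(\mathbb Z_2;\,x+y+z,\,x)$. Then $A\not\cong B$, but $(x,z)\mapsto(x+z,z)$ is an isomorphism from $A\tm A$ to $B\tm A$.
\end{example}

In (a) the operations are unary. In (b) there is no one-element subalgebra, and the two factorizations differ by a map that changes one coordinate.

\subparagraph*{Existing results.}
Unique factorization is known for a finite algebra with a one-element subalgebra if its congruences permute (Birkhoff and Ore), if its congruence lattice is modular (J\'onsson \cite{Jon}), or if that element is neutral for one of its binary operations (J\'onsson and Tarski \cite{JT}). For finite algebras in congruence modular varieties, Gumm and Herrmann \cite{GH} removed the need for a one-element subalgebra by replacing isomorphism with isotopy. McKenzie treated connected reflexive binary relations \cite{McK71} and idempotent semigroups \cite{McK72}. Chapter~5 of \cite{MMT} surveys the subject. Recent work on automorphisms and rigidity of products concerns bipartite graphs \cite{Wang} and monoids with zero \cite{ABM}. On the counting side, \cite{BK25} obtains partial classifications for 3-element and for conservative structures.

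\subparagraph*{Our contribution.}
We answer the question above for all structures whose operations are far from unary in the following sense. Throughout the paper structures are finite, they may have both operations and relations, and their relations are nonempty.

\begin{defin}\label{def:wide}
A term $t$ \emph{separates} elements $a,a'$ of a structure $A$ \emph{at a variable} $x$ if, for some values of the other variables, substituting $a$ and $a'$ for $x$ gives different values of $t$. The structure $A$ is \emph{wide} if for all distinct $a,a'\in A$ and every $n$ there is a term that separates $a,a'$ at each of $n$ distinct variables.
\end{defin}

For instance, the terms $x_1x_2\cdots x_n$ show that every monoid is wide. By Proposition~\ref{pro:examples}, every algebra without a nontrivial strongly abelian congruence is wide. This includes all algebras with a Taylor term, such as groups, rings, quasigroups, lattices and semilattices. Adding operations or relations to a wide structure keeps it wide.

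An isomorphism $A\tm Q\to A'\tm Q$ is \emph{elementary} if it has the form $(a,q)\mapsto(g(a,q),q)$. If one exists for some $Q$, then $A$ and $A'$ are \emph{isotopic}. Accordingly, an isomorphism between products of several factors is elementary if it changes at most one coordinate.

\begin{theorem}\label{the:main}
Let $A_1,\dots,A_n$ and $C_1,\dots,C_m$ be finite, wide, directly indecomposable structures. Every isomorphism $A_1\tms A_n\to C_1\tms C_m$ is a composition of permutations of coordinates and elementary isomorphisms between products of wide, directly indecomposable structures.
\end{theorem}

A \emph{loop} of a structure is an element $o$ such that $\{o\}$ is closed under the operations and every relation contains $(o,\dots,o)$.

\begin{theorem}\label{the:ufp}
The directly indecomposable factors in a factorization of a finite wide structure are unique up to order and isotopy. If the structure has a loop, they are unique up to order and isomorphism.

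In particular, a finite algebra with a one-element subalgebra factors uniquely whenever it has no nontrivial strongly abelian congruence, and hence whenever it has a Taylor term.
\end{theorem}

Theorem~\ref{the:ufp} contains the J\'onsson--Tarski theorem for finite algebras. It also extends uniqueness for finite algebras from congruence modular varieties to all varieties with a Taylor term. Example~\ref{exa:failure} shows that neither wideness nor the loop can be dropped from the statement about isomorphism. The theorems of Birkhoff--Ore and J\'onsson are not special cases, because their hypotheses allow unary algebras.

We then return to counting. A \emph{$p$-automorphic polynomial} of $H$ is a polymorphism $g(x,z_1,\dots,z_k)$ such that every map $g(\cdot,a_1,\dots,a_k)$ is a permutation of order 1 or $p$, and at least one has order $p$. For $k=1$ this is the notion of \cite{BK25}; here all $k$ are allowed.

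\begin{theorem}\label{the:counting}
Let $p$ be a prime. Let $H$ be a finite wide structure of finite signature that has all constant relations and no $p$-automorphic polynomial.
\begin{itemize}
\item[(1)] Every relation pp-definable in $H$ is also definable by a primitive positive formula with a quantifier counting modulo $p$.
\item[(2)] If $H$ has a Mal'tsev polymorphism, then $\#_p\CSP(H)$ is solvable in polynomial time. Otherwise it is $\#_pP$-complete.
\end{itemize}
\end{theorem}

In the tractable case even the exact number of solutions is easy to find, and exact counting is hard without a Mal'tsev polymorphism \cite{BD}. So for these structures modular and exact counting have the same dividing line, as they do for graphs without automorphisms of order $p$. The assumption on automorphic polynomials is needed, see Example~\ref{exa:z4}. We do not classify $\#_p\CSP(H)$ for structures that have such polynomials or are not wide.

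The main technical step is an analogue of Fitting's lemma (Proposition~\ref{pro:fitting}). Theorem~\ref{the:main} follows from it along the lines of the classical proof of the Krull--Schmidt theorem. Since no addition is available, we track the sets of parameters on which a term fails to separate two elements. The maximal such sets in a product belong to single factors, an observation in the spirit of the refinement arguments of Hashimoto \cite{Has} and McKenzie \cite{McK71,McK72}. Wideness lets us recognize equality of elements from these sets.

\section{Preliminaries}

\subsection{Structures and products}

Structures that are compared or multiplied have the same signature, and we use one letter for a structure and its nonempty universe. A structure $A$ is \emph{(directly) indecomposable} if $|A|>1$ and $A\cong B\tm C$ implies $|B|=1$ or $|C|=1$. A \emph{congruence} $\theta$ is an equivalence relation compatible with the operations. The relations of $A/\theta$ are the images of those of $A$. A bijective endomorphism of a finite structure is an automorphism, because its inverse is one of its powers.

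The \emph{slices} of a homomorphism $h:A\tm Q\to B$ are the maps $h_q=h(\cdot,q)$, $q\in Q$. They need not be homomorphisms. Maps act on tuples coordinatewise, and for $\bq\in Q^m$, $\bz\in A^m$ we write $h_\bq(\bz)=(h(z_1,q_1),\dots,h(z_m,q_m))$. Isotopy is transitive, as one sees by multiplying the parameter structures.

\begin{lemma}\label{lem:slices}
Let $g:A\tm Q\to A'$ and $g':A'\tm Q'\to A$ be homomorphisms all of whose slices are bijective. Then $(a,q)\mapsto(g(a,q),q)$ is an isomorphism.
\end{lemma}

\begin{proof}
The map is a bijective homomorphism. Let $R$ be a relation symbol. For $\bq\in R^Q$ the map $g_\bq$ injects $R^A$ into $R^{A'}$, and $g'$ gives an injection in the other direction. So $R$ has equally many tuples in $A\tm Q$ and in $A'\tm Q$.
\end{proof}

\subsection{Wide structures}

It is immediate from the definition that $A\tm B$ is wide if and only if $A$ and $B$ are. The next proposition is the only place where tame congruence theory is used; see \cite{HM} for its terminology.

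\begin{proposition}\label{pro:examples}
A structure $A$ is wide in each of the following cases:
\begin{itemize}
\item[(1)] it has a binary operation with a neutral element;
\item[(2)] it has no nontrivial strongly abelian congruence;
\item[(3)] it has a Taylor term.
\end{itemize}
\end{proposition}

\begin{proof}
In case (1) use $x_1\circ(x_2\circ(\cdots\circ x_n))$, giving all variables but one the neutral value.

In case (2) let $a\ne a'$, and let $\mu$ be a minimal congruence contained in the congruence generated by $(a,a')$. It is not strongly abelian, so its type is not {\bf1} \cite[Theorem~5.6]{HM}. The structure of minimal sets of the other types \cite[Theorem~2.8, Lemmas~4.15, 4.17, 4.20]{HM} provides an idempotent unary polynomial $e$, a pair $(c,c')\in\mu$ of distinct elements of $e(A)$, and a binary polynomial $\circ$ with $c\circ x=x\circ c=x$ for all $x\in e(A)$.

The elements $c,c'$ are joined by a chain of polynomial images of $\{a,a'\}$. Apply $e$ to the chain and take the first step that leaves $c$. This gives a unary polynomial $g$ with $\{g(a),g(a')\}=\{c,c''\}$, where $c''\in e(A)-\{c\}$. The polynomial $g(x_1)\circ(\cdots\circ g(x_n))$ separates $a,a'$ at every $x_i$. Replacing its constants by new variables yields the required term.

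Finally, a finite algebra with a Taylor term omits type {\bf1} \cite[Chapter~9]{HM}, so (3) implies (2).
\end{proof}

\subsection{The CSP and modular counting}

In counting problems the signature is finite and operations are represented by their graphs. A \emph{constant relation} is a unary relation $\{a\}$. A \emph{polymorphism} of $H$ is a homomorphism $H^k\to H$. A ternary polymorphism $d$ is \emph{Mal'tsev} if $d(x,y,y)=d(y,y,x)=x$.

Let $\Psi(\bx,\by)$ be a conjunction of atomic formulas, equalities included. The set of tuples $\bx$ that extend to a solution of $\Psi$ is \emph{pp-definable}. The set of tuples $\bx$ whose number of extensions is not divisible by $p$ is \emph{$p$-mpp-definable}. We use two known results.

\begin{proposition}[\cite{KB25}]\label{pro:mpp}
If $H$ has all constant relations and $R$ is $p$-mpp-definable in $H$, then $\#_p\CSP$ for the expansion of $H$ by $R$ is polynomial time reducible to $\#_p\CSP(H)$.
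\end{proposition}

\begin{theorem}[{\cite[Theorem~1.5]{GLS}}]\label{the:bis}
Let $\lambda_1,\lambda_2$ be nonzero modulo a prime $p$. It is $\#_pP$-complete to compute, for a bipartite graph with given parts $L_1,L_2$, the sum of $\lambda_1^{|I\cap L_1|}\lambda_2^{|I\cap L_2|}$ over all independent sets $I$ modulo $p$.
\end{theorem}

For a structure $K$ and $S\sse K^n$, let $\#\Psi(K,S)$ be the number of solutions of $\Psi$ in $K$ with $\bx\in S$. The next lemma is the standard counting argument that goes back to Lov\'asz \cite{Lov}; its modular form is used in \cite{FJ,BK22,BK25}.

\begin{lemma}\label{lem:count}
(1) If $\pi\in\Aut(K)$ has order $p$ and $\pi(S)=S$, then for every $\Psi$
\[
\#\Psi(K,S)\equiv\#\Psi(\Fix(\pi),S\cap\Fix(\pi)^n)\pmod p .
\]
(2) Let $\bs\in S$, and suppose that the number of $\pi\in\Aut(K)$ with $\pi(\bs)\in S$ is prime to $p$. Then there is $\Psi$ with $\#\Psi(K,S)\not\equiv0\pmod p$ such that, in any structure, every tuple satisfying $\exists\by\,\Psi$ is the image of $\bs$ under a homomorphism from $K$.
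\end{lemma}

\begin{proof}
(1) The solutions not fixed by $\pi$ fall into orbits of size $p$.

(2) Let $\Delta$ be the \emph{diagram} of $K$. It has a variable $y_a$ for each $a\in K$ and an atom for each tuple of each relation, so its solutions are the homomorphisms from $K$. Add the equalities $x_i=y_{s_i}$. The injective solutions in $K$ are the automorphisms. By inclusion--exclusion, the number of those with $\bx\in S$ is an alternating sum of the numbers $\#\Psi(K,S)$, where $\Psi$ is obtained by adding further equalities $y_a=y_b$. One of the summands is prime to $p$.
\end{proof}

\section{Tools for Decomposition}\label{sec:tools}

A \emph{test} is a term $t(x,\bz)$ with a distinguished variable $x$; we write $m$ for the length of $\bz$. For a fixed test and elements $a,a'$ of a structure $A$, the \emph{agreement set} is
\[
N(a,a')=\{\bz\in A^m\mid t(a,\bz)=t(a',\bz)\}.
\]
The test separates $a,a'$ exactly when $N(a,a')\ne A^m$.

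\subsection{Walls}

A \emph{wall} of $A$, for the given test, is a set that is maximal among the agreement sets other than $\emptyset$ and $A^m$. Thus a nonempty agreement set that lies in no wall equals $A^m$. Isomorphisms map walls to walls.

\begin{lemma}\label{lem:walls}
(1) The walls of $A\tm B$ are the sets $S\tm B^m$ and $A^m\tm S'$, where $S$ is a wall of $A$ and $S'$ is a wall of $B$.

(2) Let $\alpha:A\tm B\to C$ be the first component of an isomorphism $A\tm B\to C\tm D$. If $N(a,a')\ne\emptyset$, then for every $b\in B$
\[
N(\alpha_b(a),\alpha_b(a'))=\bigcup_{\bb\in B^m}\alpha_\bb(N(a,a')).
\]
\end{lemma}

\begin{proof}
We have $N((a,b),(a',b'))=N(a,a')\tm N(b,b')$ and $N(b,b)=B^m$, which gives (1). In (2), the isomorphism maps the nonempty set $N(a,a')\tm B^m$ onto the product of $N(\alpha_b(a),\alpha_b(a'))$ with an agreement set of $D$. Now project to $C^m$.
\end{proof}

\subsection{Linked tests}

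A test is \emph{linked} on a structure $Q$ if for all $q,q'\in Q$ there are $\bc,\bc'\in Q^m$ with $t(q,\bc)=t(q',\bc')$. It is then linked on all quotients and all powers of $Q$. Wideness is used through the next lemma.

\begin{lemma}\label{lem:linked}
Let $A$ be wide and $Q$ arbitrary. Any two distinct elements of $A$ are separated by a test that is linked on $Q$.
\end{lemma}

\begin{proof}
It suffices to show that at most $\log_2|Q|$ variables of a term $t$ give tests that are not linked on $Q$. Suppose $x_1,\dots,x_n$ do, and let $q_i,q'_i$ witness this for $x_i$. Fix the values of the other variables. Two assignments with $x_i\in\{q_i,q'_i\}$ that differ at some $x_i$ give different values of $t$. Hence $2^n\le|Q|$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $h:Z\tm Q\to A$ be a homomorphism and suppose $h_q(z)=h_q(z')$. For every test linked on $Q$ and every $q'\in Q$ there is $\bc'\in Q^m$ such that
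\[
h_{\bc'}(Z^m)\sse N(h_{q'}(z),h_{q'}(z')).
\]
\end{lemma}

\begin{proof}
Choose $\bc,\bc'$ with $t(q,\bc)=t(q',\bc')$. For every $\bz\in Z^m$,
\[
t(h_{q'}(z),h_{\bc'}(\bz))=h(t(z,\bz),t(q',\bc'))=h(t(z,\bz),t(q,\bc))=t(h_q(z),h_\bc(\bz)).
\]
The same holds for $z'$, and the two right-hand sides are equal.
\end{proof}

In the absence of walls we obtain a form of the term condition of commutator theory.

\begin{corollary}\label{cor:nowalls}
Let $A$ be wide and have no walls for any test. Then all slices of any homomorphism $h:Z\tm Q\to A$ have the same kernel.
\end{corollary}

\begin{proof}
Suppose $h_q(z)=h_q(z')$. For each test linked on $Q$, the set $N(h_{q'}(z),h_{q'}(z'))$ is nonempty by Lemma~\ref{lem:transfer}, and so equals $A^m$. By Lemma~\ref{lem:linked}, $h_{q'}(z)=h_{q'}(z')$.
\end{proof}

\section{Automorphisms of Products}\label{sec:fitting}

Fitting's lemma splits a finite module into a part on which a given endomorphism is invertible and a part on which it is nilpotent. In this section we do the same for a component of an automorphism of a product.

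\begin{proposition}\label{pro:fitting}
Let $A$ be wide, $Q$ arbitrary, and let $u:A\tm Q\to A$ be the first component of an automorphism $\chi$ of $A\tm Q$. For $w=(q_1,\dots,q_n)\in Q^n$ put $u_w=u_{q_n}\circ\dots\circ u_{q_1}$. There is a congruence $\theta$ of $A$ such that
\begin{itemize}
\item[(1)] for all sufficiently large $n$, every map $u_w$, $w\in Q^n$, has kernel $\theta$;
\item[(2)] for some structure $X$ there is an isomorphism $A\to A/\theta\tm X$ whose first component is the quotient map.
\end{itemize}
\end{proposition}

\begin{proof}
The map $(a,w)\mapsto u_w(a)$ is the first component of an automorphism of $A\tm Q^n$, obtained by applying $\chi$ to $A$ and each copy of $Q$ in turn. So Lemmas~\ref{lem:walls}(2) and~\ref{lem:transfer} apply to it.

By Lemma~\ref{lem:linked} there is a finite set $T$ of tests, all linked on $A\tm Q$, such that any two distinct elements of $A$ are separated by a test from $T$. Therefore $b=b'$ whenever, for each test from $T$, the set $N(b,b')$ is nonempty and lies in no wall. Let $n_0\ge1$ bound the number of walls of $A$ for each test from $T$.

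Fix a test from $T$ and a wall $S$ of $A$. By Lemma~\ref{lem:walls}(1), $\chi(S\tm Q^m)$ is either $S'\tm Q^m$ for a wall $S'$ of $A$, or $A^m\tm S''$ for a wall $S''$ of $Q$. In the first case set $F(S)=S'$. Then $F$ is an injective partial map on the walls of $A$. Call a wall \emph{periodic} if it lies on a cycle of $F$.

\medskip

{\sc Claim 1.}
(a) If $S$ is periodic, then for all $n$, all $\bw\in(Q^n)^m$ and all $\bz\in A^m$ we have $\bz\in S$ if and only if $u_\bw(\bz)\in F^n(S)$.

(b) If $S$ is not periodic and $n\ge n_0$, then $u_\bw(A^m)\cap S=\emptyset$ for some $\bw\in(Q^n)^m$.

\smallskip
\renewcommand{\qedsymbol}{$\blacksquare$}
\begin{proof}[Proof of Claim 1]
Whenever $F(S)$ is defined and $\bq\in Q^m$, we have $\bz\in S$ if and only if $u_\bq(\bz)\in F(S)$. This gives (a).

In (b), the successive preimages of $S$ under $F$ are distinct. So $S=F^j(S_0)$ for some $j<n_0$ and some wall $S_0$ outside the image of $F$. Then $\chi^{-1}(S_0\tm Q^m)=A^m\tm S''$ for a wall $S''$ of $Q$. For $\bq\in Q^m-S''$ the image of $u_\bq$ misses $S_0$. After any $j$ further steps it misses $S$. Precede these $j+1$ steps by $n-j-1$ arbitrary ones.
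\end{proof}

Since $F^n$ permutes the periodic walls, Claim~1(a) has the following consequence.
\begin{equation}\label{equ:periodic}
\text{A set $N\sse A^m$ lies in a periodic wall if and only if $u_\bw(N)$ does.}
\end{equation}

{\sc Claim 2.}
If $u_w(a)=u_w(a')$ for some $w\in Q^n$, then $u_v(a)=u_v(a')$ for all $v\in Q^{n+n_0}$.

\smallskip
\begin{proof}[Proof of Claim 2]
Write $v=(v',v'')$ with $v'\in Q^n$, and let $b=u_{v'}(a)$, $b'=u_{v'}(a')$. Fix a test from $T$; it is linked on $Q^n$. By Lemma~\ref{lem:transfer}, $N(b,b')$ contains a set of the form $u_\bc(A^m)$. So it is nonempty and, by \eqref{equ:periodic}, lies in no periodic wall. By Lemma~\ref{lem:walls}(2),
\[
N(u_v(a),u_v(a'))=\bigcup_{\bw\in(Q^{n_0})^m}u_\bw(N(b,b')).
\]
This set is nonempty. It lies in no periodic wall by \eqref{equ:periodic}, and in no other wall by Claim~1(b). As the test was arbitrary, $u_v(a)=u_v(a')$.
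\end{proof}

Let $\theta$ consist of the pairs identified by at least one of the maps $u_w$. As $A$ is finite, Claim~2 gives statement (1). Fix $n\ge n_0$ for which (1) holds, and put $W=Q^n$.

The relation $\theta$ is a congruence. Indeed, let $f$ be an operation, $w\in W$ and $w'=f(w,\dots,w)$. Then $u_{w'}(f(\ba))=f(u_w(\ba))$, which depends only on the $\theta$-classes of the entries of $\ba$. Put $Y=A/\theta$.

If $u_w(a)$ and $u_w(a')$ are $\theta$-related, then so are $a$ and $a'$. Hence for $w\in W$ the image of $u_w$ meets every $\theta$-class at most once. It has $|Y|$ elements, so it meets every class exactly once. Let $s(y,w)$ be the element of $u_w(A)$ in the class $y\in Y$.

The map $s:Y\tm W\to A$ is a homomorphism. To see this, note that $\bar u(a/\theta,w)=u_w(a)$ defines a homomorphism $Y\tm W\to A$. The map $\gamma(y,w)=(\bar u(y,w)/\theta,w)$ is a bijective endomorphism of $Y\tm W$, hence an automorphism, and $s=\bar u\circ\gamma^{-1}$.

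\medskip

{\sc Claim 3.}
If $s(y,w)=s(y,w')$ for some $y\in Y$, then $s(y',w)=s(y',w')$ for all $y'\in Y$.

\smallskip
\begin{proof}[Proof of Claim 3]
Let $b=s(y',w)$ and $b'=s(y',w')$. Fix a test from $T$; it is linked on $Y$. Apply Lemma~\ref{lem:transfer} to $s$, this time with $Y$ as the structure of parameters. We obtain $\bc\in Y^m$ such that $s(\bc,\bw)\in N(b,b')$ for all $\bw\in W^m$. Thus $N(b,b')$ meets every set $u_\bw(A^m)$. By Claim~1(b), only a periodic wall can contain it.

Suppose $N(b,b')\sse S$ with $S$ periodic. By Lemma~\ref{lem:walls}(2) and Claim~1(a), $N(u_w(b),u_w(b'))\sse F^n(S)$. But $b,b'$ are $\theta$-related, so $u_w(b)=u_w(b')$ and this agreement set is $A^m$, a contradiction. Hence $N(b,b')$ lies in no wall, and $b=b'$.
\end{proof}
\renewcommand{\qedsymbol}{$\Box$}

Write $w\sim w'$ if $s(\cdot,w)=s(\cdot,w')$. If $f$ is an operation and $w_i\sim w'_i$ for all $i$, then $s(f(\by),f(\bw))=s(f(\by),f(\bw'))$ for any tuple $\by$. So $f(\bw)\sim f(\bw')$ by Claim~3, and $\sim$ is a congruence. Let $X=W/{\sim}$.

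The map $s$ induces a homomorphism $Y\tm X\to A$, which is injective by Claim~3. The map $(a,w)\mapsto u_w(a)$ is a component of an automorphism and the relations of $W$ are nonempty. Therefore it is onto the universe and onto every relation of $A$, and the same holds for $\bar u$ and $s$. So $Y\tm X\to A$ is an isomorphism. Its inverse is the one required in (2).
\end{proof}

\begin{corollary}\label{cor:fitting}
In the setting of Proposition~\ref{pro:fitting}, suppose that $A$ is indecomposable. Then either all slices of $u$ are permutations, or all sufficiently long compositions of slices are constant.
\end{corollary}

\begin{corollary}\label{cor:isotope}
A structure isotopic to a wide indecomposable structure is indecomposable.
\end{corollary}

\begin{proof}
Let $A$ be wide and indecomposable, and let $\eta:A\tm Q\to(A_1\tm A_2)\tm Q$ be elementary. Define an automorphism of $A\tm Q\tm A_1$ by applying $\eta$, exchanging the two copies of $A_1$, and applying $\eta^{-1}$. Every slice of its first component is an idempotent map whose image has $|A_2|$ elements. By Corollary~\ref{cor:fitting}, $|A_2|\in\{1,|A|\}$.
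\end{proof}

\section{Unique Factorization}\label{sec:ufp}

We start with an exchange lemma. It is stated with an extra factor $Q$, which will collect the coordinates that have already been dealt with.

\begin{lemma}\label{lem:exchange}
Let $A$ be wide and indecomposable, and let $\vf:A\tm B\tm Q\to C\tm D\tm Q$ be an isomorphism that does not change the last coordinate. Let $\vf_C,\vf_D$ be its first two components, and let $\beta$ be the first component of $\vf^{-1}$. Then either all the maps
\[
u(x)=\beta(\vf_C(x,b,q),d,q'),\qquad b\in B,\ d\in D,\ q,q'\in Q,
\]
are permutations of $A$, or all the maps
\[
v(x)=\beta(c,\vf_D(x,b,q),q'),\qquad b\in B,\ c\in C,\ q,q'\in Q,
\]
are permutations of $A$.
\end{lemma}

\begin{proof}
The maps $u$ are the slices of the first component of an automorphism of $(A\tm B\tm Q)\tm(D\tm Q)$: apply $\vf$, exchange the two copies of $D\tm Q$, and apply $\vf^{-1}$. The maps $v$ arise in the same way. Suppose the lemma fails. By Corollary~\ref{cor:fitting}, every $u$ and every $v$ has a constant power.

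We show first that $A$ has no walls. Let $S$ be a wall of $A$ for some test. Then $\vf(S\tm B^m\tm Q^m)$ is a wall, so by Lemma~\ref{lem:walls}(1) it is defined by a condition on just one of $C^m,D^m,Q^m$. It is not $Q^m$, since $\vf$ does not change that coordinate. If it is $C^m$, then $u^{-1}(S)=S$ for every $u$. This is impossible, because $\emptyset\ne S\ne A^m$ and a power of $u$ is constant. The case of $D^m$ is the same with $v$.

Some map $u$ identifies two distinct elements $a,a'$. By Corollary~\ref{cor:nowalls}, all of them do. Fix $b,q$, and consider $v(x)=\beta(\vf_C(a,b,q),\vf_D(x,b,q),q)$. Clearly $v(a)=a$. With $d=\vf_D(a',b,q)$ we also get
\[
v(a')=\beta(\vf_C(a,b,q),d,q)=\beta(\vf_C(a',b,q),d,q)=a'.
\]
So $v$ has two fixed points and no constant power, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
We prove the statement for all isomorphisms
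\[
\vf:A_1\tms A_n\tm Q\to C_1\tms C_m\tm Q
\]
that do not change the last coordinate, where $Q$ is any product of wide indecomposable structures. Call a composition as in the theorem \emph{standard}. We use induction on $|A_1\tms A_n|$. If this number is 1, there is nothing to prove.

Otherwise write the two products as $A\tm B\tm Q$ and $C\tm D\tm Q$ with $A=A_1$ and $C=C_1$. Let $E$ be $C$ or $D$ according to which alternative of Lemma~\ref{lem:exchange} holds. Call the maps $\vf_E(\cdot,b,q):A\to E$ \emph{forward maps}. Call the maps $E\to A$ obtained from $\beta$ by fixing its other arguments \emph{backward maps}. A forward map followed by a backward map is always a permutation of $A$.

The compositions in the opposite order are the slices of the first component of an automorphism of a product $E\tm Q'$. This is the construction from Lemma~\ref{lem:exchange} applied to $\vf^{-1}$. Any composition of such slices has the same kernel as the backward map with which it starts. By Proposition~\ref{pro:fitting}, all backward maps therefore have the same kernel $\theta$, and there is an isomorphism
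\[
\psi:E\to Y\tm X_1\tms X_l,\qquad Y=E/\theta,
\]
whose first component is the quotient map. Here the second factor has been decomposed into indecomposable structures $X_i$.

Backward maps induce bijections $Y\to A$, and forward maps induce bijections $A\to Y$. By Lemma~\ref{lem:slices},
\[
\eta(a,b,q)=(\vf_E(a,b,q)/\theta,\ b,\ q)
\]
is an elementary isomorphism onto $Y\tm B\tm Q$. The structure $Y$ is indecomposable by Corollary~\ref{cor:isotope}. Both $Y$ and the $X_i$ are wide, being factors of $E$.

The isomorphism $\psi$ is standard. If $E=C$, then $l=0$ and $\psi$ involves one coordinate only. If $E=D$, we use the induction hypothesis, as $|D|<|A\tm B|$. Applying $\psi$ and permuting coordinates, we get a standard isomorphism $\hat\psi:C\tm D\tm Q\to Y\tm D'\tm Q$. The isomorphism
\[
\hat\psi\circ\vf\circ\eta^{-1}:Y\tm B\tm Q\to Y\tm D'\tm Q
\]
changes neither the $Y$-coordinate nor the $Q$-coordinate. It is standard by the induction hypothesis with $Y\tm Q$ in place of $Q$. Inverses and compositions of standard isomorphisms are standard, so $\vf$ is standard.
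\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:ufp}]
Factors of a wide structure are wide, so Theorem~\ref{the:main} applies to any two of its factorizations. Each elementary step replaces one factor by an isotopic one, which proves the first statement.

If the structure has a loop, then so does each of its direct factors. Let $(a,q)\mapsto(g(a,q),q)$ be one of the elementary steps and $o$ a loop of $Q$. Then $g(\cdot,o)$ is a homomorphism, and so is its inverse, which comes from the inverse step. Thus every step replaces a factor by an isomorphic one. The last statement follows from Proposition~\ref{pro:examples}.
\end{proof}

\section{Complexity Classification: Wide Structures}\label{sec:counting}

In this section $H$ and $p$ satisfy the assumptions of Theorem~\ref{the:counting}. For a formula $\rho$ we write $\rho^K$ for the relation it defines in $K$. For pp-formulas $\rho^{K\tm K'}=\rho^K\tm\rho^{K'}$. If $K'$ is a retract of $K$, then $\rho^{K'}$ is the restriction of $\rho^K$.

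\subsection{Affine factors and obstructions}

A relation $\rho(\bx,\by)$ is \emph{rectangular} if $(\ba,\bc),(\bb,\bc),(\bb,\bd)\in\rho$ implies $(\ba,\bd)\in\rho$. If a structure has a Mal'tsev polymorphism, then all its pp-definable relations are rectangular. A structure is \emph{affine} if its universe carries an abelian group for which $x-y+z$ is a polymorphism.

Consider the formula $t(x,\bz)=t(x',\bz)$ as a relation between $(x,x')$ and $\bz$. A pair $(a,a)$ is related to every $\bz$. So if this relation is rectangular, the test has no walls. In particular, affine structures have no walls.

Let $H=G\tm G'$. An \emph{obstruction for $G$} is a triple of pp-formulas $U(\bx),V(\by),\rho(\bx,\by)$ with the following properties.
\begin{itemize}
\item[(i)] There are partitions $U^G=U_0\cup U_1$ and $V^G=V_0\cup V_1$ into nonempty sets such that the pairs of $U^G\tm V^G$ not in $\rho^G$ are exactly those of $U_1\tm V_1$.
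\item[(ii)] If $K$ is $G'$ or an affine direct factor of a power of $H$, then $\emptyset\ne U^K\tm V^K\sse\rho^K$.
\end{itemize}

\begin{lemma}\label{lem:obstruction}
If $H=G\tm G'$, then $G$ is affine or has an obstruction.
\end{lemma}

\begin{proof}
{\sc Case 1.} Every pp-formula that is satisfiable in $H$ defines a rectangular relation in $G$, for every split of its free variables into two parts.

\smallskip

Then $G$ has no walls. We use the indicator construction, as in \cite{BK25}. The diagram of $G^3\tm H$ is satisfiable in $H$. Let $\bx$ list its variables indexed by $(a,b,b,h)$, let $\by$ list those indexed by $(b,b,a,h)$ with $a\ne b$, and quantify the rest. The three projections onto $G$ are solutions in $G$. The second and third agree on $\bx$, while the first and second agree on $\by$. Rectangularity gives a homomorphism $d:G^3\tm H\to G$ with $d(a,b,b,h)=d(b,b,a,h)=a$.

Since $d(a,a,a,\cdot)$ is constant, Corollary~\ref{cor:nowalls} shows that $d$ does not depend on $h$. So $d$ is a Mal'tsev polymorphism of $G$. By the same corollary, the algebra $(G;d)$ satisfies the term condition. A Mal'tsev operation that generates an algebra with the term condition equals $x-y+z$ for some abelian group (Smith, Gumm; see \cite[Chapter~5]{FM}). Thus $G$ is affine.

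\smallskip

{\sc Case 2.} Some pp-formula $\rho(\bx,\by)$ is satisfiable in $H$ and not rectangular in $G$.

\smallskip

Write tuples over $H$ as $\bb=(\bb_G,\bb_{G'})$. Choose $(\bb,\bc)\in\rho^H$ such that $(\bb_G,\bc_G)$ is the middle pair in a failure of rectangularity. Using constant relations, let $V(\by)=\rho(\bb,\by)$, and consider formulas
\[
U(\bx)=\rho(\bx,\bc)\wedge\rho(\bx,\bd_1)\wedge\dots\wedge\rho(\bx,\bd_k),\qquad \bd_i\in V^H,
\]
for which $U^G\tm V^G\not\sse\rho^G$. The formula with $k=0$ is one of them. Choose one with $|U^H|$ minimal. Note that $\bb\in U^H$ and $\bc\in V^H$.

Suppose some $\bd\in V^{G'}$ is not related to all of $U^{G'}$. Adding the conjunct $\rho(\bx,(\bc_G,\bd))$ shrinks $U^{G'}$ and leaves $U^G$ unchanged, contrary to minimality. This proves (ii) for $G'$. For an affine $K$, property (ii) follows from $\rho(\bx,\bc)$, $\rho(\bb,\bc)$ and $\rho(\bb,\by)$ by rectangularity.

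Let $U_1$ consist of the tuples of $U^G$ that are not related to all of $V^G$, define $V_1$ symmetrically, and let $U_0,V_0$ be the complements. All four sets are nonempty, as $\bb_G\in U_0$ and $\bc_G\in V_0$. Suppose $\ba\in U_1$ is related to $\bd\in V_1$. Adding the conjunct $\rho(\bx,(\bd,\bc_{G'}))$ shrinks $U^G$ and keeps $\ba$, again contrary to minimality. This proves (i).
\end{proof}

Decompose $H$ into indecomposable factors and collect the affine ones:
\[
H=H_1\tms H_r\tm M_0 .
\]
Here $M_0$ is affine, and each $H_i$ is indecomposable and has an obstruction, which we fix.

The prime $p$ does not divide $|M_0|$. Otherwise some multiple $kM_0$ is a nonzero group of exponent $p$. Then the operation that acts as $x+k(y-z)$ on $M_0$ and as $x$ on the other factors is a $p$-automorphic polynomial.

\subsection{Fixed points of automorphisms of order $p$}

Call a structure \emph{admissible} if it is given as $K=Y\tm M$, where $Y=H_1^{k_1}\tms H_r^{k_r}$ with all $k_i\ge1$, and $M$ is an affine direct factor of a power of $M_0$. Powers of $H$ are admissible. Let $\Sigma$ be the group that permutes the copies of each $H_i$ among themselves, viewed as a subgroup of $\Aut(K)$.

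Let $(U,V,\rho)$ be the obstruction for $H_i$. The bipartite graph induced by $\rho^K$ on $U^K,V^K$ is a product of $k_i$ copies of the graph from (i) and a complete bipartite graph. For a coordinate $j$ of $Y$ that is a copy of $H_i$, let $U[j]\sse U^K$ and $V[j]\sse V^K$ consist of the tuples whose $j$th component lies in $U_0$ and in $V_0$, respectively.

The sets $V[j]$ are exactly the maximal neighbourhoods other than $V^K$. The set $U[j]$ consists of the tuples whose neighbourhood is not contained in $V[j]$. So every automorphism $\vf$ permutes the pairs $(U[j],V[j])$. Taking all $i$ together, we get a group homomorphism
\[
\Aut(K)\to\Sigma,\qquad \vf\mapsto\sigma_\vf,
\]
which is the identity on $\Sigma$.

\begin{lemma}\label{lem:fix}
Let $K=Y\tm M$ be admissible. Every automorphism of $K$ of order $p$ has a conjugate $\pi$ such that $\Fix(\pi)$ is a retract of $K$ and is isomorphic to an admissible structure $\Fix(\sigma_\pi)\tm M'$. Here $\Fix(\sigma_\pi)$ is taken in $Y$, and the isomorphism does not change the $Y$-coordinate.
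\end{lemma}

\begin{proof}
Let $\Gamma$ be the group of automorphisms of the form $(y,m)\mapsto(\sigma y,f(y,m))$ with $\sigma\in\Sigma$.

\medskip

{\sc Claim.} The index of $\Gamma$ in $\Aut(K)$ is prime to $p$.

\smallskip
\renewcommand{\qedsymbol}{$\blacksquare$}
\begin{proof}[Proof of the Claim]
Number the coordinates of $Y$ by $1,\dots,k$. Suppose that $\sigma_\vf=1$, and let coordinate $j$ be a copy of $H_i$. Write $K=H_i\tm Q$ accordingly, and let $u$ be the $j$th component of $\vf$. For $\bq\in V^Q$ the map $u_\bq$ sends $V_0$ into $V_0$ and $V_1$ into $V_1$, so none of its powers is constant. By Corollary~\ref{cor:fitting}, all slices of $u$ are permutations. Hence $\vf^{(j)}(a,q)=(u(a,q),q)$ is an automorphism.

Let $T_j$ be the group of automorphisms that change only coordinate $j$. Its elements fix the sets $V[j']$ for $j'\ne j$, so they satisfy $\sigma_\vf=1$. Let $G_j$ be the group of automorphisms with $\sigma_\vf=1$ that do not change coordinates $1,\dots,j$. If $\vf\in G_{j-1}$, then $\vf^{(j)}\in T_j$ and $\vf\circ(\vf^{(j)})^{-1}\in G_j$. As $T_j\sse G_{j-1}$ and $G_j\cap T_j=1$, we get $|G_{j-1}|=|G_j|\cdot|T_j|$. Moreover, $|\Aut(K)|=|G_0|\cdot|\Sigma|$ and $|\Gamma|=|G_k|\cdot|\Sigma|$. So the index equals $\prod_j|T_j|$.

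Suppose $T_j$ has an element $(a,q)\mapsto(g(a,q),q)$ of order $p$. Since $Q$ is a direct factor of a power of $H$, there is a surjective homomorphism $\xi:H^l\to Q$. Write $H=H_i\tm H'$. Then $((a,a'),\bz)\mapsto(g(a,\xi(\bz)),a')$ is a $p$-automorphic polynomial of $H$, a contradiction.
\end{proof}
\renewcommand{\qedsymbol}{$\Box$}

By Sylow's theorem, an automorphism of order $p$ has a conjugate $\pi\in\Gamma$. Write $\pi(y,m)=(\sigma y,f(y,m))$, so that $\sigma=\sigma_\pi$. Consider the homomorphism $K\tm M^3\to M$ given by
\[
((y,m),(m_0,m_1,m_2))\mapsto m_0+f(y,m+m_1-m_2)-f(y,m).
\]
Its slices with $m_1=m_2$ are constant. By Corollary~\ref{cor:nowalls}, all its slices are constant. Hence $f(y,m)=\lambda(m)+f(y,0)$ for a group endomorphism $\lambda$ that does not depend on $y$.

For $y\in\Fix(\sigma)$, the affine map $f_y=f(y,\cdot)$ satisfies $f_y^p=1$. As $p$ is invertible modulo $|M|$, we may define
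\[
a_y(m)=\frac1p\sum_{i=0}^{p-1}f_y^i(m)=e(m)+a_y(0),\qquad\text{where } e=\frac1p\sum_{i=0}^{p-1}\lambda^i .
\]
The map $a_y$ is idempotent with image $\Fix(f_y)$, and $e$ is idempotent. Affine combinations are polymorphisms of $M$, so $(y,m)\mapsto a_y(m)$ is a homomorphism $\Fix(\sigma)\tm M\to M$.

Let $\tau$ be the retraction of $Y$ onto $\Fix(\sigma)$ that copies one coordinate around each cycle of $\sigma$. Then $(y,m)\mapsto(\tau y,a_{\tau y}(m))$ is a retraction of $K$ onto $\Fix(\pi)$.

The operation $a_y(m)-a_y(m')+m'=e(m)+(1-e)(m')$ does not depend on $y$, so it is a polymorphism of $M$. It follows that $M\cong M/\ker e\tm M/\ker(1-e)$. Thus $M'=M/\ker e$ is an affine direct factor of $M$. Finally, $(y,m+\ker e)\mapsto(y,a_y(m))$ is an isomorphism $\Fix(\sigma)\tm M'\to\Fix(\pi)$, whose inverse is given by the quotient map.
\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem~\ref{the:counting}]
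(1) Let $R$ be defined by a pp-formula $\Phi$. If $R$ is empty, the same formula is a $p$-mpp-definition. So let $R=\{\br_1,\dots,\br_k\}$, and let $\bs$ be the tuple over $H^k$ whose components are $\br_1,\dots,\br_k$.

Start with $K=H^k$. As long as $K$ has an automorphism of order $p$ that fixes $\bs$, replace $K$ by its substructure of fixed points. By Lemma~\ref{lem:fix}, $K$ remains a retract of $H^k$ and remains isomorphic to an admissible structure. In particular, $\Phi(\bs)$ holds in $K$.

When the process stops, the stabilizer of $\bs$ has order prime to $p$. Take $\Psi$ from Lemma~\ref{lem:count}(2) for $S=\{\bs\}$. By Lemma~\ref{lem:count}(1),
\[
\prod_{i=1}^k\#\Psi(H,\{\br_i\})=\#\Psi(H^k,\{\bs\})\equiv\#\Psi(K,\{\bs\})\not\equiv0\pmod p .
\]
On the other hand, a tuple over $H$ that extends to a solution of $\Psi$ is a homomorphic image of $\bs$, and so belongs to $R$. Thus $\Psi$ gives a $p$-mpp-definition of $R$.

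\smallskip

(2) If $r=0$, then $H$ is affine and has a Mal'tsev polymorphism. Its relations are cosets of subgroups. An instance is then a system of linear equations over a fixed finite abelian group, and its solutions can be counted in polynomial time.

Let $r\ge1$, and let $(U,V,\rho)$ be the obstruction for $H_1$. It gives a non-rectangular pp-definable relation, so $H$ has no Mal'tsev polymorphism. Membership in $\#_pP$ is clear, and we prove hardness. From now on, $U_0,U_1\sse U^H$ and $V_0,V_1\sse V^H$ denote the sets of tuples whose $H_1$-component lies in the respective part. By (i) and (ii), the pairs of $U^H\tm V^H$ not in $\rho^H$ are exactly those of $U_1\tm V_1$.

We need a formula that gives nonzero total weight to both $U_0$ and $U_1$. Start with $K=H^2$ and $S=U_1\tm U_0$. We maintain the following invariant: $K$ is admissible, it has exactly two copies of $H_1$, numbered 1 and 2, and $S$ is one of the sets $U[2]-U[1]$ and $U[1]-U[2]$. These two sets are nonempty and disjoint. An automorphism $\vf$ preserves or exchanges them according to whether $\sigma_\vf$ fixes or exchanges the two copies.

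Suppose an automorphism of order $p$ preserves $S$. Pass to the conjugate $\pi$ from Lemma~\ref{lem:fix}, and replace $S$ by its image under the conjugating automorphism. Then $\sigma_\pi$ fixes both copies of $H_1$. So the invariant holds for the retract $\Fix(\pi)$ and the restriction of $S$ to it. By Lemma~\ref{lem:count}(1), this step does not change any number $\#\Psi(K,S)$ modulo $p$.

When no such step is possible, the stabilizer of $S$ has order prime to $p$. For $\bs\in S$, this stabilizer is exactly the set of automorphisms with $\vf(\bs)\in S$. Lemma~\ref{lem:count}(2) now gives a formula $\Psi$ such that
\[
\#\Psi(H,U_1)\cdot\#\Psi(H,U_0)=\#\Psi(H^2,U_1\tm U_0)\not\equiv0\pmod p .
\]
In the same way there is a formula $\Psi'$ for $V$. Put $\mu_i=\#\Psi(H,U_i)$ and $\nu_i=\#\Psi'(H,V_i)$ for $i=0,1$. All four numbers are nonzero modulo $p$.

By part (1) and Proposition~\ref{pro:mpp}, the relations $U^H,V^H,\rho^H$ may be used as constraints. Given a bipartite graph with parts $L_1,L_2$, build an instance as follows.
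\begin{itemize}
\item Each vertex of $L_1$ gets a tuple of variables, constrained by $U$ and by its own copy of $\Psi$.
\item Each vertex of $L_2$ gets a tuple of variables, constrained by $V$ and by its own copy of $\Psi'$.
\item The tuples of adjacent vertices are constrained by $\rho$.
\end{itemize}
The constraints of the last kind say precisely that the vertices with values in $U_1$ or $V_1$ form an independent set. So the number of solutions is congruent to
\[
\mu_0^{|L_1|}\,\nu_0^{|L_2|}\sum_{I\text{ independent}}(\mu_1/\mu_0)^{|I\cap L_1|}\,(\nu_1/\nu_0)^{|I\cap L_2|}.
\]
By Theorem~\ref{the:bis}, $\#_p\CSP(H)$ is $\#_pP$-hard.
\end{proof}

We close with two examples.

\begin{example}
Let $H$ be a nontrivial finite group with trivial centre, expanded by all constant relations and any finite set of further nonempty relations. A polymorphism satisfies $g(x,\bz)=g(x,{\bf1})\,g(1,\bz)$, and the two factors commute. If its slices are bijective, then $g(1,\bz)$ is central, hence trivial. The constant relations then force $g(x,\bz)=x$. So $H$ has no $p$-automorphic polynomial for any $p$. It also has no Mal'tsev polymorphism, because the relation $xy=yx$ is not rectangular. Thus $\#_p\CSP(H)$ is $\#_pP$-complete for every prime $p$.
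\end{example}

\begin{example}\label{exa:z4}
Let $H$ be $\mathbb Z_4$ with the operation $x-y+z$, all constant relations, and the relation ``$x$ or $y$ is odd''. It is wide and has no Mal'tsev polymorphism, but $x+2(y-z)$ is a 2-automorphic polynomial.

The problem $\#_2\CSP(H)$ is solvable in polynomial time. Consider the linear system formed by the constraints other than the binary relation. If the corresponding homogeneous system has a nonzero solution, then it has one with entries in $\{0,2\}$. Adding this vector pairs up the solutions of the instance, so their number is even. Otherwise the linear system has at most one solution, which can be found and checked.
\end{example}

\end{document}
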